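# Learning Based Distributed Tracking: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Assumptions about the data distribution can improve the bounds for classical problems. In *Distributed Tracking* (DT), a coordinator must detect the exact moment at which $k$ players have together received $N$ items. Wu, Gan and Zhang showed that if the items follow a fixed distribution, known or unknown, then $O\big(k\log\log\frac{N}{k\ln(k/\delta)}+k\log\log\frac k\delta\big)$ messages suffice with high probability, where $\delta$ controls the failure probability. We give a short proof of this theorem, with total failure probability at most $\delta$. We keep their framework and use a simpler slack formula. The analysis then reduces to one union bound and one application of the Cauchy–Schwarz inequality. Static and dynamic slacks are handled together, and learning the distribution adds only a triangle inequality. A separate appendix proves the bound for their original slack formulas as well.

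## 1 Introduction

Many algorithms become cheaper once they can learn the distribution of their input. Wu, Gan and Zhang [10] established such a result for Distributed Tracking, reducing the dependence on the threshold from logarithmic to doubly logarithmic. This paper shows that very little probability theory is needed for their result.

**The DT problem setting.** Items arrive one at a time, each at one of $k\ge2$ players. Every player can exchange messages of $O(1)$ words with a coordinator, and messages are delivered instantly. The coordinator knows a threshold $N$ and must raise an alarm exactly when the $N$-th item arrives. The communication cost is the total number of messages.

**The CMY algorithm.** We use the algorithm of Cormode, Muthukrishnan and Yi [5] in the form given in [10]. Suppose that $n\ge4k$ items remain. Each player notifies the coordinator after every $\lfloor n/2k\rfloor$ local arrivals. At the $k$-th notification, the coordinator collects the counters, updates $n$ and begins another round. Once $n<4k$, a last round reports every item individually.

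Since $\lfloor y\rfloor\ge 2y/3$ for $y\ge2$, a round captures at least $n/3$ items. Hence CMY tracks $n$ items in $O(\log\frac nk)$ rounds of $O(k)$ messages each.

**Exploiting the counter increment distribution.** The model of [10] is the following.

**Assumption 1.** *Independently of all other items, each item goes to Player $i$ with probability $\mu_i$, where $\sum_{i\in[k]}\mu_i=1$.*

Fix $\delta\in(0,1)$ and write
$$L=\ln\frac k\delta,\qquad R=\log\log\frac{N}{kL}+\log\log\frac k\delta .$$
Throughout, $\log x$ without a base stands for $\log_2\max\{x,2\}$. Slacks are called *static* if a round ends at its first notification, and *dynamic* if it ends at its $k$-th.

**Main Theorem** ([10, Theorems 4.1, 4.7 and 5.1]). *Under Assumption 1, whether $\mu$ is known or unknown, and with either static or dynamic slacks, the DT problem has an algorithm that is always correct and that, with probability at least $1-\delta$, uses $O(R)$ rounds and $O(kR)$ messages.*

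For known $\mu$, the failure probability stated in [10] is the larger quantity $\delta\cdot O(\log\log N)$.

**The existing proof.** In [10], each player receives an individual slack derived from Bernstein's inequality, and concavity estimates show that the slacks fit under the threshold. Dynamic slacks require a second argument, about the total deviation of the counters. For unknown $\mu$, the empirical Bernstein inequality [1] supplies upper confidence bounds on the $\mu_i$. These sum to more than one, so the parameters are renormalised and the estimates are repeated.

**Our contributions.** Our starting point is that replacing $\delta$ by $\delta/N^2$ changes $R$ by only a constant factor. We can therefore afford to control *every window of the stream at once*, and then argue deterministically.

- We give every player a proportional share plus one common tolerance. These slacks fit under the threshold by construction. One inequality, applied to a single notifying player, bounds the progress of both static and dynamic rounds (Section 4).
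- For unknown $\mu$, we use the raw empirical frequencies and change no other parameter. Confidence bounds and renormalisation are not needed (Section 5).
- The argument also settles three points that the proof of [10, Theorem 5.1] leaves untreated. The estimates must hold for all players simultaneously, the sample size depends on the data, and failure probabilities accumulate over rounds.

The proof of the Main Theorem is complete at the end of Appendix A, and it assumes no tail bound other than Markov's inequality. Its slack values and its point of switching to CMY differ from those of [10]. Appendix B shows, by one further argument, that the four algorithms of [10] obey the same bounds with their original parameters when $\delta\le1/2$.

| Notation | Description |
|---|---|
| $N$ | the initial threshold |
| $n$ | the number of items remaining when a round starts |
| $n_i$ | the number of items that Player $i$ receives in the round |
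| $\mu_i,\ p_i$ | the arrival probability of Player $i$, and the value used for it |
| $b_i,\ s$ | the base value of Player $i$, and the common tolerance |

*Table 1: Frequently used notation.*

## 2 Related Work

The worst-case bound $O(k\log\frac Nk)$ is due to Cormode et al. [5]. The closest work to ours is that of Wu et al. [10], and we know of no other proof of their theorem. We take four ideas from them: the round framework, the split of a slack into a base value and a tolerance, learning from an initial CMY round, and the square-root decrease of the remaining threshold.

Blending proportional and uniform local thresholds goes back to Keralapura et al. [8], who studied approximate counts. Randomized protocols for approximate counts appear in [7], and Cohen et al. [3] give a simple one that withstands adaptive inputs. Predicted arrival patterns were used earlier for quantile tracking [4] and geometric monitoring [6].

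The square-root form of the binomial tail bound is due to Okamoto [9]. We include a proof of the version that we need.

## 3 A Unified Algorithm Framework

We work in the *$\ell$-Notifications-to-End* framework of [10].

**Algorithm characteristics.** A round starts with $n$ items remaining and with all counters reset to zero. It is specified by three characteristics.

- **Characteristic 1:** Player $i$ has a real base value $b_i\ge0$, and all players share an integer tolerance $s\ge1$. The coordinator sends $(\lceil b_i\rceil,s)$ to Player $i$.
- **Characteristic 2:** Player $i$ sends a notification whenever $n_i$ reaches $\lceil b_i\rceil+js$ for an integer $j\ge1$.
- **Characteristic 3:** At the $\ell$-th notification, where $1\le\ell\le k$, the coordinator collects the counters and subtracts their sum from $n$. If $n$ becomes zero, it raises the alarm.

A round costs at most $4k$ messages. A CMY round is the case $b_i=0$, $s=\lfloor n/2k\rfloor$ and $\ell=k$.

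**Lemma 3.1.** *If $\sum_i b_i+2ks\le n$, the round ends no later than the arrival of its $n$-th item.*

Such a round never misses the alarm. This proof, and the others omitted below, are in Appendix A.

**The algorithm.** Put
$$\Lambda=\ln\frac{2kN^2}{\delta},\qquad K=100k\Lambda .$$

> **Algorithm 1** (static slacks if $\ell=1$, dynamic slacks if $\ell=k$)
>
> 1. Set $n\leftarrow N$. If $n\le2K$, go to Step 4.
> 2. If $\mu$ is known, set $p\leftarrow\mu$. Otherwise run one CMY round, let $w$ be the number of items it captures, and set $p_i\leftarrow n_i/w$.
> 3. While $n>2K$, run a *guided round*. It ends at the $\ell$-th notification and uses
> $$s=\Big\lceil\sqrt{\Lambda n/k}\,\Big\rceil,\qquad t=n-2ks,\qquad b_i=p_it .$$
> 4. Track any remaining items with CMY.

In a guided round, $\sqrt{\Lambda n/k}\ge1$ and $n>200k\Lambda$. Therefore
$$n-t=2ks\le4\sqrt{k\Lambda n}<n, \tag{1}$$
so $t>0$. Since $\sum_ip_i=1$, we have $\sum_ib_i+2ks=n$. By Lemma 3.1, Algorithm 1 is correct on every input. It remains to count its rounds.

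## 4 Tracking with Known Distribution

**Theorem 4.1.** *Suppose that $\mu$ is known, and let $\ell\in[k]$. With probability at least $1-\delta$, Algorithm 1 uses $O(R)$ rounds and $O(kR)$ messages.*

The proof answers three questions.

- Which property of the random stream do we need?
- How many items can a guided round leave behind?
- How many rounds does this give?

None of the answers assumes $p=\mu$, so Section 5 reuses all three.

**Controlling the stream.** On the square-root scale, the fluctuation of a binomial variable has a bound that does not depend on its mean.

**Fact 1** (Okamoto [9]). *If $X$ is binomial with mean $\nu$, then for every $a>0$,*
$$\Pr\big[\,|\sqrt X-\sqrt\nu|>a\,\big]\le2e^{-a^2}.$$

A *window* is a nonempty block of consecutive items among the first $N$. Call the stream *regular* if, for every Player $i$ and every window, the length $m$ of the window and the number $X$ of its items at Player $i$ satisfy
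$$\big|\sqrt X-\sqrt{\mu_im}\,\big|\le\sqrt\Lambda . \tag{2}$$
There are at most $kN^2$ such pairs, and $kN^2\cdot2e^{-\Lambda}=\delta$. A union bound gives the following.

**Corollary 4.2.** *The stream is regular with probability at least $1-\delta$.*

This is the only probabilistic step. The items of a round form a window, so on a regular stream (2) applies to every round, however its endpoints depend on the data.

**Bounding the leftover.** The next lemma needs only one notification, and so it holds for every $\ell$.

**Lemma 4.3.** *Suppose that a guided round captures $m$ items and that its final counters satisfy*
$$\sqrt{n_i}\le\sqrt{p_im}+\sqrt{6\Lambda}\qquad\text{for all } i\in[k]. \tag{3}$$
*Then $n-m\le\sqrt{Kn}$.*

**Bounding the communication cost.** Each such round at least halves $\log_2(n/K)$.

**Lemma 4.4.** *If every guided round satisfies $n-m\le\sqrt{Kn}$, then Algorithm 1 uses $O(\log\Lambda)$ rounds. Moreover, $\log\Lambda=O(R)$.*

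**Proving Theorem 4.1.** By Corollary 4.2, it suffices to consider a regular stream. Since $p=\mu$, inequality (2) gives (3) in every guided round. Lemmas 4.3 and 4.4 then give $O(R)$ rounds, each with $O(k)$ messages. ∎

## 5 Learning Based Tracking

When $\mu$ is unknown, $p$ is the vector of frequencies observed in the first round. That round is itself a window, and it contains at least a third of the $N$ items. Regularity therefore already makes $p$ accurate enough for (3).

**Theorem 5.1.** *Suppose that $\mu$ is unknown, and let $\ell\in[k]$. With probability at least $1-\delta$, Algorithm 1 uses $O(R)$ rounds and $O(kR)$ messages.*

Theorems 4.1 and 5.1, taken with $\ell=1$ and $\ell=k$, give all four cases of the Main Theorem.

## 6 Conclusion

The bound of Wu, Gan and Zhang leaves room for a union bound over all windows of the stream. Combined with a common tolerance, this gives one deterministic analysis for static and dynamic slacks and for known and learned distributions. The resulting bound holds on every stream that satisfies (2), however it was generated.

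## A Proofs of Lemmas and Theorems

**Proof of Lemma 3.1.** Suppose that the round is still running after some item, and that Player $i$ has sent $j_i$ notifications. Then $n_i<b_i+(j_i+1)s$ and $\sum_ij_i<k$. Hence $\sum_in_i<\sum_ib_i+2ks\le n$. ∎

**Proof of Fact 1.** The case $\nu=0$ is trivial. Otherwise let $x>0$ and $z=x/\nu$. The inequality $1+y\le e^y$ gives $E[z^X]\le e^{\nu(z-1)}=e^{x-\nu}$. By Markov's inequality and $\ln z\ge2(1-z^{-1/2})$,
$$\Pr[z^X\ge z^x]\le e^{x-\nu-x\ln z}\le e^{-(\sqrt x-\sqrt\nu)^2}.$$
Take $\sqrt x=\sqrt\nu+a$ for the upper tail. The lower tail is empty if $a\ge\sqrt\nu$, and otherwise we take $\sqrt x=\sqrt\nu-a$. ∎

**Proof of Lemma 4.3.** Let $i$ be a player that sent a notification. By (3) and the Cauchy–Schwarz inequality,
$$p_it+s\;\le\;n_i\;\le\;\big(\sqrt{p_im}+\sqrt{6\Lambda}\big)^2\;\le\;(p_it+s)\Big(\frac mt+\frac{6\Lambda}{s}\Big).$$
Cancelling $p_it+s$ gives $t-m\le6\Lambda t/s\le6\sqrt{k\Lambda n}$. Adding (1), we obtain $n-m\le10\sqrt{k\Lambda n}=\sqrt{Kn}$. ∎

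**Proof of Lemma 4.4.** At the start of a guided round, $\log_2(n/K)$ lies in $(1,\log_2N]$, and the round at least halves it. So there are $O(\log\log N)=O(\log\Lambda)$ guided rounds. Step 2 adds at most one round, and Step 4 adds $O(\log\frac{2K}k)=O(\log\Lambda)$.

Each of $\ln2$, $\ln k$ and $\ln L$ is at most $L$. Therefore
$$\Lambda=\ln2+L+2\ln(kL)+2\ln\frac N{kL}\le6L+2\ln\frac N{kL},$$
which gives $\log\Lambda=O(R)$. ∎

**Proof of Theorem 5.1.** By Corollary 4.2, it suffices to consider a regular stream. Take a guided round that captures $m$ items. The first round captured $w\ge N/3$ items, so $m\le N-w\le2w$. Inequality (2) for the first round gives $\sqrt{\mu_i}\le\sqrt{p_i}+\sqrt{\Lambda/w}$. Inequality (2) for the guided round then gives
$$\sqrt{n_i}\le\sqrt{\mu_im}+\sqrt\Lambda\le\sqrt{p_im}+(\sqrt2+1)\sqrt\Lambda .$$
Since $\sqrt2+1<\sqrt6$, condition (3) holds, and Lemmas 4.3 and 4.4 apply. ∎

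## B The Original Parameter Settings

Nothing above depends on this appendix. The slacks of [10] are calibrated to $L$ rather than $\Lambda$, which is too tight for a union bound over windows. Here we allow occasional rounds to fail, and again absorb the learning error by Cauchy–Schwarz.

**The four algorithms.** Let $c=\sqrt2+2/3$. In [10], guided rounds run while $n>\beta kL$, and CMY then finishes.

- For known $\mu$, put $\beta=2c^2$, $q_i=\mu_i$ and $v_i=\mu_i(1-\mu_i)$.
- For unknown $\mu$, put $\beta=2(2\sqrt2+11/3)^2$. With $p$ and $w$ from an initial CMY round, put
$$q_i=v_i=p_i+\sqrt{\frac{2p_i(1-p_i)\ln(3/\delta)}w}+\frac{3\ln(3/\delta)}w .$$

Let $Q=\sum_iq_i\ge1$ and $t=n/Q-c\sqrt{kLn/Q}$. A static round ends as soon as some $n_i$ is at least
$$s_i=q_it+\sqrt{2v_itL}+2L/3 .$$
A dynamic round has $b_i=q_it$, $s=\lfloor(n-Qt)/2k\rfloor$ and $\ell=k$. For unknown $\mu$, this tolerance is not written out in [10]. We subtract the sum $Qt$ of the base values, as Lemma 3.1 requires.

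**Theorem B.1.** *Let $\delta\le1/2$. Each of these four algorithms is always correct and, with probability at least $1-\delta$, uses $O(R)$ rounds and $O(kR)$ messages.*

We use one standard inequality.

**Fact 2** (Bernstein's inequality; see [2, Theorem 2.10]). *If $X$ is binomial and $x>0$, then*
$$\Pr\big[X\ge E[X]+\sqrt{2x\,\mathrm{Var}[X]}+x/3\big]\le e^{-x}.$$

**Proof of Theorem B.1.** For a guided round, put $\varepsilon=\sqrt{kL/n}$. Then $\varepsilon<\beta^{-1/2}<0.35$.

*The parameters.* For known $\mu$, we have $t=(1-c\varepsilon)n$ and $c\varepsilon<1/\sqrt2$. For unknown $\mu$, we have $\varepsilon<1/9$, $\ln(3/\delta)\le2L$, $w\ge n/2$ and $\sum_i\sqrt{p_i}\le\sqrt k$. These give $Q\le1+\sqrt8\,\varepsilon+12\varepsilon^2\le1+4.2\varepsilon$. In both cases $t\ge(1-7\varepsilon)n$ and $t\ge n/5$, so
$$n/t\le1+35\varepsilon. \tag{4}$$

Also $n-Qt\ge c\varepsilon n$. Hence $\sum_is_i\le Qt+\sqrt{2kLQt}+2kL/3\le n$, and static rounds never miss the alarm. For dynamic rounds, $s\ge\lfloor L/\varepsilon\rfloor\ge2L/(3\varepsilon)$, and Lemma 3.1 applies.

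*The learning error.* We claim that, with probability at least $1-\delta/2$,
$$\sqrt{\mu_i}\le\sqrt{q_i}+6\sqrt{L/N}\qquad\text{for all }i. \tag{5}$$
Only the case of unknown $\mu$ and $\mu_i>0$ needs proof. Let $X_j$ count the items at Player $i$ among the first $j$, and put $\lambda=2\sqrt{L/(\mu_iN)}$. Since $e^{-\lambda}\le1-\lambda+\lambda^2/2$, the process
$$\exp\big(\lambda(\mu_ij-X_j)-\lambda^2\mu_ij/2\big)$$
is a supermartingale starting at $1$. Apply optional stopping at the bounded stopping time $w\le N$, and then Markov's inequality. Except with probability $e^{-2L}$,
$$(\mu_i-p_i)w\le\lambda\mu_iN/2+2L/\lambda=2\sqrt{\mu_iNL}.$$
As $w\ge N/3$ and $q_i\ge p_i$, this gives $\mu_i-q_i\le6\sqrt{\mu_iL/N}$, which implies (5) for Player $i$. The claim follows from $ke^{-2L}\le\delta/2$.

*One round.* Condition on any history up to the start of a guided round for which (5) holds. The subsequent items are independent with law $\mu$. Define $m<t$ by
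$$\frac1m=(1+\varepsilon)\Big(\frac1t+\frac{900}N\Big).$$
By (5) and Cauchy–Schwarz, $\mu_i\le(q_it+L/25)(1/t+900/N)$. Equivalently,
$$(1+\varepsilon)\mu_im\le q_it+L/25. \tag{6}$$
By Fact 2 and a union bound, with probability at least $1-\delta$ every Player $i$ receives fewer than
$$B_i=\mu_im+\sqrt{2\mu_i(1-\mu_i)mL}+L/3$$
of the next $\lfloor m\rfloor$ items. These items then trigger no notification in any of the algorithms:

- For static slacks and known $\mu$, we have $B_i\le s_i$ because $m<t$.
- For static slacks and unknown $\mu$, (6) gives $B_i\le q_it+\sqrt{2q_itL}+\big(\frac1{25}+\frac{\sqrt2}5+\frac13\big)L\le s_i$.
- For dynamic slacks, the AM–GM inequality and (6) give $B_i\le(1+\varepsilon)\mu_im+\frac L{2\varepsilon}+\frac L3\le q_it+\frac{2L}{3\varepsilon}\le b_i+s$.

Call the round *good* if it captures more than $m$ items. We have shown that it is good with conditional probability at least $1-\delta$.

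*Counting rounds.* By (4), $n/m\le1+C\max\{\varepsilon,n/N\}$ with $C=2000$. So the number $n'$ of items left by a good round satisfies
$$n'\le\frac C{1+C}\,n\qquad\text{and}\qquad n'\le C\max\big\{\sqrt{kLn},\ n^2/N\big\}.$$
By the first bound, only $O(1)$ good rounds start with $n>N/(2C)$ or with $kL<n<2C^2kL$. At the start of any other good round, both
$$x=\log_2\frac N{Cn}\qquad\text{and}\qquad y=\log_2\frac n{C^2kL}$$
lie in $[1,\log_2N]$. By the second bound, the round at least doubles $x$ or at least halves $y$. No round decreases $x$ or increases $y$. Hence every execution has at most $G$ good rounds, for a fixed positive integer $G=O(\log\log N)$.

If $10G$ guided rounds are run, then at least $9G$ of them are not good. The probability that this happens and (5) holds is at most
$$\binom{10G}{G}\delta^{9G}\le(10e\,\delta^9)^G\le\delta/2 .$$
The final CMY phase takes $O(\log L)$ rounds. With probability at least $1-\delta$, the total is therefore $O(\log\log N+\log L)=O(\log\Lambda)=O(R)$ rounds, each with $O(k)$ messages. ∎
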